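# Differential Privacy with Secret-Sharing Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Both secret sharing and differential privacy are normally designed for uniform coins. Dodis et al. (CRYPTO'12) showed that differential privacy survives with Santha-Vazirani sources, although secret sharing does not. This suggests that differential privacy is the less demanding notion. We prove that the two are incomparable. For secrets of any length, we construct a source that supports perfect 2-out-of-2 secret sharing, and yet forces error $\Omega(N)$ on every differentially private count of $N$ records, even with additive privacy slack close to $1/3$. Every bit computed from this source can be fixed with probability $1-o(1)$. This raises the extraction error $1/6$ in Aggarwal's recent separation to the optimal $1/2-o(1)$.

We then determine, up to a square, how many parties it takes for the implication to hold. For additive slack $\delta$, sharing among $\log(1/\delta)$ parties is not enough. In contrast, *every* source that supports sharing of long secrets among $O(\log^2(1/\delta))$ parties admits an accurate and private mechanism. This cannot be explained by extraction, since we also show that guaranteeing a bit of bias $\delta$ takes $\Omega(1/\delta^2)$ parties.

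## 1 Introduction

Proofs of privacy usually assume unbiased and independent coins. A system may know much less about its coins, namely that their distribution belongs to some family, called a source. If a deterministic extractor turns the source into nearly uniform bits, the usual constructions apply. Many natural sources have no extractor. Examples are the Santha-Vazirani (SV) source [SV86], block sources [CG88], and the Bias-Control Limited (BCL) source [Dod01].

For traditional privacy, most results about such sources are negative. SV sources allow neither encryption nor secret sharing [DOPS04, DY15]. Bosley and Dodis [BD07] proved that an $n$-bit source which can encrypt noticeably more than $\log n$ bits is extractable. They asked whether the same holds for 2-out-of-2 secret sharing. It does for leakage-resilient and non-malleable schemes [ACOR22]. For plain schemes, Aggarwal [Agg26] recently showed that it does not.

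Differential privacy [DMNS06] has fared better. Dodis, López-Alt, Mironov and Vadhan [DLMV12] achieved it with SV sources, with error independent of the database size. Their main idea was *consistent sampling*: most coins should give the same answer on neighboring databases. They asked which less structured sources suffice. Dodis and Yao [DY15] ruled out several candidates, and Yao and Li [YL] studied mechanisms for BCL sources. These works describe a gap between traditional and differential privacy, but they exhibit it in only one direction.

QUESTION. *If a source is good enough to share long secrets perfectly, is it good enough for differential privacy?*

For encryption, the theorem of [BD07] gives a positive answer through extraction. By [Agg26], that route is closed for secret sharing. Non-extractability does not give a negative answer either, as SV sources show.

**Our Results and Techniques.**

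The answer depends on the number of parties. Below, $1+\xi$ and $\delta$ are the multiplicative and additive privacy parameters.

**Main Theorem.** *There is an absolute constant $C$ such that the following hold for all $0<\xi\le1$ and $0<\delta\le1/2$.*

1. *Let $2\le K\le\log(1/\delta)$. For all $\ell$ and $N$, some source on $n=\ell\cdot\mathrm{poly}(N,2^K)$ bits supports perfect $K$-out-of-$K$ sharing of $\ell$-bit secrets, while every $(\xi,\delta)$-differentially private mechanism for the Hamming weight of $N$ bits has expected error at least $2^{-K-1}N$.*
2. *Let $K\ge C\xi^{-2}\log^2(1/\delta)$ and $\ell\ge CK\log\frac{n+\ell}{\xi\delta}$. Every $n$-bit source that supports perfect $K$-out-of-$K$ sharing of $\ell$-bit secrets admits a $(\xi,\delta)$-differentially private mechanism for sensitivity-one queries with error $O(\xi^{-2}\log^3(1/\delta))$.*

For the first part, we use a one-time pad in which the party holding the ciphertext depends on the secret. The source consists of all distributions under which this scheme is private. By duality, every statistical guarantee about the source has a certificate, and we reduce these certificates to simple functions on a $K$-dimensional grid.

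For the second part, we hash the shares of a fixed secret and compute a rounding threshold from the hashes. Privacy of the scheme makes the law of this threshold almost independent of the secret. Correctness of the scheme makes it smooth enough for consistent sampling.

The contributions are the following.

- *We define pliable sources (Definition 4) and show that they admit no accurate and private mechanism, even for large $\xi$ (Theorem 1).*
- *For two parties, pliability allows every bit to be almost fixed. It also leaves a private mechanism with no guaranteed signal at all (Theorem 2).*
- *For $K$ parties, it forces extraction bias $\Omega(1/\sqrt K)$ (Theorem 3).*
- *We construct perfect secret sharing with pliable sources for every access structure. The two-party scheme is explicit (Theorem 4).*
- *We construct an accurate and private mechanism from any sharing scheme with enough parties (Theorem 5).*

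## 2 Preliminaries

Logarithms are to base 2, and $[K]=\{1,\dots,K\}$. Inequalities between vectors are coordinatewise, and distances between vectors are in the maximum norm.

A *source* $\mathcal R$ is a nonempty closed set of distributions on $\{0,1\}^n$. A *test* is a function $g:\{0,1\}^n\to[-1,1]$. Its *value* is
$$\mathrm{val}(g)=\max_{R\in\mathcal R}\mathbb E[g(R)].$$

**Definition 1.** *A source $\mathcal R$ supports perfect $K$-out-of-$K$ sharing of $\ell$-bit secrets if there are deterministic maps $\mathsf{Share}(m;\mathbf r)=(z_1,\dots,z_K)$ and $\mathsf{Rec}$ such that:*

1. *$\mathsf{Rec}(\mathsf{Share}(m;\mathbf r))=m$ for all $m\in\{0,1\}^\ell$ and $\mathbf r\in\{0,1\}^n$;*
2. *for each $R\in\mathcal R$, the joint law of any $K-1$ coordinates of $\mathsf{Share}(m;R)$ does not depend on $m$.*

*Remark 1.* Such a source supports every access structure with $K$ maximal unauthorized sets: give $z_j$ to all parties outside the $j$-th set [ISN89]. Conversely, a scheme with a minimal authorized set of size $K$ restricts to a $K$-out-of-$K$ scheme. Thus both parts of the Main Theorem apply to general access structures.

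**Definition 2.** *Let $f$ be an integer-valued query. A mechanism $M$ is $(\mathcal R,\xi,\delta)$-differentially private for $f$ if, for all databases $D,D'$ differing in one record, all $R\in\mathcal R$ and all sets $S$,*
$$\Pr[M(D,f;R)\in S]\le(1+\xi)\Pr[M(D',f;R)\in S]+\delta.$$
*It has $(\mathcal R,\rho)$-utility if $\mathbb E|M(D,f;R)-f(D)|\le\rho$ for all $D$ and all $R\in\mathcal R$.*

The case $\delta=0$ is the notion of [DLMV12, YL]. A query has *sensitivity one* if changing one record changes it by at most 1.

**Definition 3.** *A grid is a product $Y=Y_1\times\dots\times Y_K$ of finite sets, with the uniform measure. A line in direction $j$ is obtained by fixing all coordinates except the $j$-th. For a function $W$ on $Y$, let $E_SW$ be its average over the coordinates in $S$, and put $E_j=E_{\{j\}}$. Let $\mathcal L(W)$ be the convex hull of the line averages $E_jW(y)$. We call $W$ low-degree if it is a sum of functions each of which ignores some coordinate.*

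**Lemma 1.** *Let $W$ be real-valued and low-degree. For $y,y'\in Y$, let $y^S$ agree with $y'$ on $S$ and with $y$ elsewhere. Then*

$$\text{(a) }\sum_{S\subseteq[K]}(-1)^{|S|}W(y^S)=0,\qquad \text{(b) }\sum_{S\subseteq[K]}(-1)^{|S|}E_SW=0,\qquad \text{(c) }\|W\|_2^2\le\sum_j\|E_jW\|_2^2.$$

*Proof.* For a function ignoring coordinate $j$, the terms $S$ and $S\triangle\{j\}$ cancel. This gives (a), and averaging over $y'$ gives (b). The $E_j$ are commuting orthogonal projections, and (b) says $\prod_j(I-E_j)W=0$. So each nonzero joint eigencomponent of $W$ is fixed by some $E_j$, which gives (c). □

**Lemma 2.** *Let $v$ be a step function from a bounded interval to $\mathbb R^k$, and let $\lambda\in[0,1]$. Some union $A$ of at most $k+1$ intervals satisfies $\int_Av=\lambda\int v$.*

*Proof.* Stromquist and Woodall [SW85] proved that, for any $d$ non-atomic probability measures on an interval, some union of at most $d$ intervals has measure $\lambda$ in each. Apply this to the normalized densities $1,v_1+c,\dots,v_k+c$, where $c$ is large. □

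We also use Hoeffding's inequality: the average of $b$ independent variables in $[-1,1]$ exceeds its mean by more than $\alpha$ with probability at most $e^{-b\alpha^2/2}$.

## 3 Pliable Sources

In this section, we introduce the property behind our negative results and derive its consequences. Section 4 shows that it is compatible with secret sharing.

**Definition 4.** *A source is $(K,k)$-pliable if, for any tests $g_1,\dots,g_k$, there are a $K$-dimensional grid $Y$ and a low-degree $W:Y\to\mathbb R^k$ of mean zero with the following property. For every pair $(y,w)\in Y\times\mathcal L(W)$, there is a string $\mathbf r(y,w)$ such that*
$$g_i(\mathbf r(y,w))\le\mathrm{val}(g_i)+W_i(y)-w_i+1/k\qquad\text{for all }i\in[k].\tag{1}$$

Shorter lists of tests can be padded with zeros. Note that $0\in\mathcal L(W)$.

Call a finitely supported distribution on pairs *balanced* if $\mathbb E[W(y)-w]=0$. For such a distribution, (1) gives
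$$\mathbb E[g_i(\mathbf r(y,w))]\le\mathrm{val}(g_i)+1/k.\tag{2}$$
So, for the chosen tests, a balanced distribution behaves like a member of the source.

**Theorem 1.** *Let $\mathcal R$ be $(K,k)$-pliable with $k\ge N+2$, and put $c=1/(2^{K-1}+1)$. Let $\xi\ge0$ and $\delta<c-(1+\xi)/k$. If $M$ is $(\mathcal R,\xi,\delta)$-differentially private for the Hamming weight of $N$ bits and has $(\mathcal R,\rho)$-utility, then*
$$\rho\ge(c-1/k)\,N/2.$$

*Proof.* Let $f_i(\mathbf r)\in\{0,1\}$ indicate that $M$ outputs at least $N/2$ on the database $1^i0^{N-i}$. Apply Definition 4 to the tests
$$f_0,\qquad 1-f_N,\qquad \frac{f_i}{1+\xi}-f_{i-1}\quad(i\in[N]).$$
By Markov's inequality, the first two have value at most $2\rho/N$. By privacy, the others have value at most $\delta/(1+\xi)$.

We claim that every pair $(y,w)$ has mass at least $c$ in some balanced distribution. Put $h=2^{K-1}$ and
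$$w'=\frac1h\sum_{|S|\text{ odd}}E_SW(y)\in\mathcal L(W).$$
The vector
$$\frac1h\Big(w+\sum_{|S|\text{ even},\,S\neq\emptyset}E_SW(y)\Big)$$
is a convex combination of values of $W$. So it equals $\mathbb E[W(y')]$ for some random point $y'$. Lemma 1(b) gives $h\,\mathbb E[W(y')-w']=w-W(y)$. Therefore, taking $(y,w)$ with probability $1/(h+1)$ and $(y',w')$ otherwise is balanced. This proves the claim.

Suppose that $2\rho/N+1/k<c$. By the claim and (2), every string $\mathbf r(y,w)$ has $f_0=0$ and $f_N=1$. Let $i\ge1$ be the least index such that $f_i=1$ on one of these strings. Then $f_{i-1}=0$ on all of them. Applying the claim and (2) to a pair with $f_i=1$ gives
$$\frac c{1+\xi}\le\frac\delta{1+\xi}+\frac1k,$$
contrary to the assumption on $\delta$. □

The remaining consequences use the fact that an integer cannot change continuously.

**Lemma 3.** *Suppose the tests in Definition 4 include an integer-valued $g_i$ and its negative $g_{i'}=-g_i$. Suppose both have value at most $\sigma-1/k$, where $\sigma<1/4$. Then $-4\sigma\le w_i\le2\sigma$ for all $w\in\mathcal L(W)$.*

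*Proof.* By (1), the interval
$$I(y,w)=[-\sigma-W_{i'}(y)+w_{i'},\ \ \sigma+W_i(y)-w_i]$$
always contains an integer. Its length is $2\sigma+(W_i+W_{i'})(y)-(w_i+w_{i'})$. Taking $w=0$ shows that $W_i+W_{i'}\ge-2\sigma$ everywhere. Hence $w_i+w_{i'}\ge-2\sigma$ on $\mathcal L(W)$.

Choose $y$ with $(W_i+W_{i'})(y)\le0$. For $0\le\lambda\le1$, the interval $I(y,\lambda w)$ has length at most $4\sigma<1$, so it contains exactly one integer. Its endpoints are continuous in $\lambda$, so this integer $t$ does not depend on $\lambda$.

At $\lambda=0$ the length is at most $2\sigma$, so $\sigma+W_i(y)\le t+2\sigma$. At $\lambda=1$ we have $t\le\sigma+W_i(y)-w_i$. Thus $w_i\le2\sigma$. By symmetry $w_{i'}\le2\sigma$, and so $w_i\ge-4\sigma$. □

**Theorem 2.** *Let $\mathcal R$ be $(2,k)$-pliable.*

*(a) Every $\mathsf{Ext}:\{0,1\}^n\to\{0,1\}$ takes one value with probability at least $1-1/k$ under some $R\in\mathcal R$.*

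*(b) Let $k\ge2N+1$. Suppose that, under every $R\in\mathcal R$, the outputs of $M$ on neighboring $N$-bit databases have statistical distance less than $1/4-1/k$. Then for every set $S$, some $R\in\mathcal R$ satisfies*
$$\Pr[M(1^N,f;R)\in S]\le\Pr[M(0^N,f;R)\in S]+1/k.$$

*Proof.* For $K=2$, Lemma 1(b) gives $W(y)=U(y_1)+V(y_2)$, where $U=E_2W$ and $V=E_1W$. Both have mean zero and take values in $\mathcal L(W)$. So every point
$$\lambda U(y_1)+(1-\lambda)V(y_2),\qquad0\le\lambda\le1,\tag{3}$$
has the form $W(y)-w$ with $w\in\mathcal L(W)$.

(a) Use the tests $\mathsf{Ext}$ and $1-\mathsf{Ext}$, and keep only these two coordinates. On every string, one of the tests equals 1. By (1), it suffices to find a point (3) that is at most $(0,0)$. Suppose there is none.

For $u\in\mathbb R^2$, let $A(u)=\{s\in[0,1]:su_1+(1-s)u_2>0\}$. Strictly separating each segment (3) from the closed negative quadrant shows that every $A(U(y_1))$ meets every $A(V(y_2))$.

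Since $U$ has mean zero, the intervals $A(U(y_1))$ have no common point. So two of them are disjoint, and they must have the form $[0,a)$ and $(a',1]$ with $a\le a'$. Likewise, $V$ yields $[0,b)$ and $(b',1]$ with $b\le b'$. The required intersections give $a\le a'<b\le b'<a$, a contradiction.

(b) Let $f_i$ indicate that the output on $1^i0^{N-i}$ lies in $S$. Use the tests $\pm(f_i-f_{i-1})$ and $f_0-f_N$. Lemma 3 applies to each difference $f_i-f_{i-1}$, with some $\sigma<1/4$.

Consider the pairs $(y,V(y_2))$. For these, $W(y)-w=U(y_1)\in\mathcal L(W)$. By (1) and Lemma 3, their strings satisfy $f_i-f_{i-1}\le3\sigma<1$ for every $i$. Hence $f_N\le f_0$ on these strings. Uniform $y$ makes these pairs balanced, so (2) gives $\mathrm{val}(f_0-f_N)\ge-1/k$. □

**Theorem 3.** *If $\mathcal R$ is $(K,k)$-pliable, then every $\mathsf{Ext}:\{0,1\}^n\to\{\pm1\}$ satisfies*
$$\max_{R\in\mathcal R}|\mathbb E[\mathsf{Ext}(R)]|\ge\frac1{6\sqrt K}-\frac1k.$$

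*Proof.* Let $\sigma$ be the left side plus $1/k$. We may assume $\sigma<1/4$. Use the tests $g_1=\mathsf{Ext}$ and $g_2=-\mathsf{Ext}$.

By Lemma 3, $E_jW_1$ takes values in $[-4\sigma,2\sigma]$. It has mean zero, so its second moment is at most $8\sigma^2$. Lemma 1(c) gives $\|W_1\|_2\le\sigma\sqrt{8K}$.

Averaging (1) for $g_2$ with $w=0$ shows that $\mathsf{Ext}(\mathbf r(y,0))=1$ for at least a $(1-\sigma)/2$ fraction of the points $y$. At these points $W_1(y)\ge1-\sigma$. Since $W_1$ has mean zero, $\|W_1\|_1\ge(1-\sigma)^2\ge9/16$. Therefore $\sigma\ge9/(16\sqrt{8K})\ge1/(6\sqrt K)$. □

## 4 Secret Sharing with Pliable Sources

In this section, we describe a sharing scheme and prove that the set of all distributions making it private is pliable.

### 4.1 Construction

Fix $K\ge2$ and $\ell,k\ge1$. Secrets are elements of the field $\mathbb F$ of size $q=2^\ell$, listed in lexicographic order.

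A *cylinder intersection* [BNS92] in a grid is an intersection of sets, each of whose indicators ignores some coordinate. Call $\phi:X^K\to\mathbb F$ *$\gamma$-quasirandom* if, for every cylinder intersection $A$ and every $c\in\mathbb F$,
$$\big|\Pr[x\in A,\ \phi(x)=c]-\Pr[x\in A]/q\big|\le\gamma.$$

There are at most $2^{K|X|^{K-1}}$ cylinder intersections. By Hoeffding's inequality and a union bound, such a $\phi$ exists once $|X|\ge2(K+\ell+1)/\gamma^2$. For $K=2$, the inner product on an $\mathbb F$-vector space $X$ with $|X|\ge\gamma^{-2}$ works, by Lindsey's lemma (see [CG88]).

The value of $\gamma$ is fixed in Proposition 1. It depends only on $K,\ell,k$, and $\log(1/\gamma)=\ell\cdot\mathrm{poly}(K,k)$.

**Step 1 (shares).** *Take a $\gamma$-quasirandom $\phi$. Let $\bar X=X\sqcup\mathbb F$. Extend $\phi$ to $\bar X^K$ as follows: if some entry of $x$ lies in the added copy of $\mathbb F$, then $\phi(x)$ is the first such entry. A share is a pair $z_j=(s_j,x_j)$ in $\bar Z=\mathbb F\times\bar X$. Write $Z=\mathbb F\times X$. Define*
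$$\mathsf{Rec}(z)=s_1+\dots+s_K+\phi(x),\qquad C_m=\mathsf{Rec}^{-1}(m).$$

**Step 2 (pads).** *A pad is a pair $P=(j,z)\in[K]\times\bar Z^K$. The tuple $P(m)$ is obtained from $z$ by changing $s_j$ so that the result lies in $C_m$.*

**Step 3 (coins).** *A string $\mathbf r$ describes a partition of the secrets into at most $40k^5$ intervals, and one pad for each interval. Malformed strings describe a fixed default. Set $\mathsf{Share}(m;\mathbf r)=P(m)$, where $P$ is the pad of the interval containing $m$.*

Let $\mathcal R_{K,\ell,k}$ be the set of all distributions under which this scheme satisfies condition 2 of Definition 1. It is a polytope. It is nonempty, because we may use a single pad $(1,z)$ with $z$ uniform in $Z^K$.

### 4.2 Concrete Results for the Source

**Theorem 4.** *The source $\mathcal R_{K,\ell,k}$ supports perfect $K$-out-of-$K$ sharing of $\ell$-bit secrets and is $(K,k)$-pliable. Coins and shares have length $\ell\cdot\mathrm{poly}(K,k)$. For $K=2$, sharing and reconstruction take time $\mathrm{poly}(\ell,k)$.*

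Only pliability needs proof. Duality bounds each test by a sum with one term per secret, and only a few terms can be substantially negative (Lemma 4). Quasirandomness lets these few secrets imitate one common tuple of shares, which produces $W(y)$ (Proposition 1). On the other secrets, we splice pads together to produce $-w$ (Proposition 2).

Put $\theta=1/(7k^4)$ and $B=(4q)^K$. It is important that $B$ does not depend on $X$.

**Lemma 4.** *For every test $g$ there are low-degree functions $H_m:\bar Z^K\to\mathbb R$, one for each secret, such that:*

*(a) $\sum_mH_m$ is identically zero, and $g(\mathbf r)\le\mathrm{val}(g)+\sum_mH_m(\mathsf{Share}(m;\mathbf r))$ for all $\mathbf r$.*

*(b) Each $H_m$ has mean zero on $C_m\cap Z^K$. For all but at most $14k^4$ secrets, $H_m\ge-\theta$ on $C_m$.*

*(c) On $Z^K$, we have $|H_m|\le B$ and $H_m=\sum_ju_{m,j}$, where $u_{m,j}$ ignores coordinate $j$ and $|u_{m,j}|\le B$.*

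*Proof.* Privacy is a system of linear equations in $R$. For each $j$ and $m$, the law of the shares other than $z_j$ must equal its average over all secrets. Linear programming duality supplies multipliers $\lambda_{j,m}(z_{-j})$ for these equations, and (a) holds with
$$H_m(z)=\sum_j\Big(\lambda_{j,m}(z_{-j})-\frac1q\sum_{m'}\lambda_{j,m'}(z_{-j})\Big).$$

For $x\in\bar X^K$, let $\mu_m(x)$ be the average of $H_m$ over the $q^{K-1}$ tuples $(s,x)\in C_m$. In this average, any $K-1$ of the $s_j$ are jointly uniform. So $\mu_m(x)$ is also the average over all $s\in\mathbb F^K$, and hence $\sum_m\mu_m(x)=0$. Subtract $\mathbb E_{x\in X^K}[\mu_m(x)]$ from $H_m$. This preserves (a) and gives the mean-zero statement.

Take a set $I$ of at most $14k^4$ secrets and tuples $z^{(m)}\in C_m$ for $m\in I$. Use the pad $(1,z^{(m)})$ at each $m\in I$, and a common pad $(1,z)$ elsewhere. This needs at most $28k^4+1$ intervals. Averaging (a) over uniform $z\in Z^K$ gives
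$$\sum_{m\in I}H_m(z^{(m)})\ge-2.$$
Since $14k^4\theta=2$, this proves (b).

It also shows that $H_m\ge-2$ on $C_m$ for every $m$. Thus $-2\le\mu_m(x)\le2(q-1)$. Each value of $H_m+2$ on $C_m$ is at most $q^{K-1}(\mu_m(x)+2)$, so $|H_m|\le2q^K$ on $C_m$.

Now let $z\in Z^K$ be arbitrary. Define $z'_j=(s_j,\ m-\sum_is_i)$, with second entry in the added copy of $\mathbb F$. Every hybrid of $z$ and $z'$, other than $z$ itself, lies in $C_m$. Lemma 1(a) gives $|H_m(z)|\le2^{K+1}q^K\le B$.

Finally, apply Lemma 1(a) to $z$ and a fixed point of $Z^K$, and group the nonempty sets $S$ by their least element $j$. Each group has at most $2^{K-1}$ terms and ignores coordinate $j$. This proves (c). □

Fix tests $g_1,\dots,g_k$, and collect their functions into vectors $H_m:\bar Z^K\to\mathbb R^k$. Let $I$ be the set of secrets that are exceptional in Lemma 4(b) for some test, so $|I|\le14k^5$. Define
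$$W_0=\sum_{m\in I}H_m,\qquad v(P)=\sum_{m\notin I}H_m(P(m)),\qquad \mathcal V=\mathrm{conv}\{v(P):P\text{ a pad}\}.$$

**Proposition 1.** *For a suitable $\gamma$, there are a grid $Y$ and a low-degree $W:Y\to\mathbb R^k$ such that:*

*(a) for every $y\in Y$, there are tuples $z^{(m)}\in C_m$ with $\sum_{m\in I}H_m(z^{(m)})$ within $\theta$ of $W(y)$;*

*(b) for every $w\in\mathcal L(W)$, the vector $-w$ is within $2\theta$ of $\mathcal V$.*

*Proof.* Let $A\subseteq Z^K$ be a cylinder intersection. Fixing $s$ and using quasirandomness gives
$$\big|\mathbb E_{z\in Z^K}[(q\mathbf 1_{C_m}-1)\mathbf 1_A]\big|\le q\gamma.\tag{4}$$

*Good points.* Call $z\in Z^K$ good if, for every $m$, some $z^{(m)}\in C_m$ has $H_m(z^{(m)})$ within $\theta/q$ of $H_m(z)$.

For fixed $m$, round all coordinates of $u_{m,1},\dots,u_{m,K}$ down to multiples of $\theta/(qK)$. The rounded values partition $Z^K$ into at most $\Gamma=(2qKB/\theta+2)^{kK}$ cylinder intersections. On each part, $H_m$ varies by at most $\theta/q$. By (4), every part of density greater than $q\gamma$ meets $C_m$. So a uniform point is bad with probability at most $q^2\Gamma\gamma$.

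*Good lines.* Call a line of $Z^K$ in direction $j$ good if the average of $v((j,z))$ over its points $z$ is within $\theta$ of minus the average of $W_0$. Since $\sum_{m\notin I}H_m=-W_0$, the difference between these two vectors is
$$\sum_{m\notin I}E_j[(q\mathbf 1_{C_m}-1)H_m].$$

Fix one summand and one of its $k$ coordinates. Its expected absolute value is $\mathbb E[(q\mathbf 1_{C_m}-1)H_m\chi]$, for a sign function $\chi$ that ignores coordinate $j$. Split $u_{m,i}$ and $\chi$ into positive and negative parts, and then into level sets. This writes $u_{m,i}\chi$ as a signed combination of indicators of cylinder intersections, of total weight at most $4B$. By (4), the expected absolute value is at most $4KBq\gamma$. By Markov's inequality, a uniform line is bad with probability at most $4kKBq^2\gamma/\theta$.

*A good subgrid.* For each $j$, draw $\Lambda$ independent uniform elements $z_j(1),\dots,z_j(\Lambda)$ of $Z$. Let $Y=[\Lambda]^K$ and
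$$W(y)=W_0(z_1(y_1),\dots,z_K(y_K)).$$
This function is low-degree. Each point of $Y$ maps to a uniform point of $Z^K$. Each line of $Y$ maps to $\Lambda$ independent samples from a uniform line of $Z^K$.

We have $|W_0|\le qB$. So the probability that some sampled line average is more than $\theta$ from the corresponding full average is at most
$$2kK\Lambda^{K-1}\exp\!\big(-\Lambda\theta^2/(2q^2B^2)\big).$$
Choose $\Lambda=\mathrm{poly}(k,K,qB)$ to make this less than $1/2$. Then choose $\gamma$ so that
$$\Lambda^K\big(q^2\Gamma+4kK^2Bq^2/\theta\big)\gamma<1/2.$$
This choice does not depend on $X$ or on the tests, and it allows $\log(1/\gamma)=\ell\cdot\mathrm{poly}(K,k)$.

With positive probability, all sampled points and lines are good and all sampled averages are accurate. Then (a) holds because $|I|\le q$. Statement (b) holds for line averages, and hence on their convex hull. □

**Proposition 2.** *Let $v\in\mathcal V$, and let $z^{(m)}\in C_m$ for $m\in I$. Some string $\mathbf r$ has $\mathsf{Share}(m;\mathbf r)=z^{(m)}$ for all $m\in I$, and*
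$$\sum_{m\notin I}H_m(\mathsf{Share}(m;\mathbf r))\le v+2k^2(k+1)\theta.$$

*Proof.* By Carathéodory's theorem, $v=\sum_i\lambda_iv(P_i)$ for at most $k+1$ pads, with positive weights summing to 1. Represent the secrets by consecutive unit cells of $[0,q)$. Let $v_i$ be the step function equal to $H_m(P_i(m))$ on the cell of $m\notin I$, and to zero on the other cells.

Set $p_1=v_1$. For $i\ge2$, apply Lemma 2 to $v_i-p_{i-1}$ with ratio $\lambda_i/(\lambda_1+\dots+\lambda_i)$. Let $p_i$ equal $v_i$ on the resulting set and $p_{i-1}$ elsewhere. The last function has integral $v$, and it switches pads at no more than $2k(k+1)$ points.

If the cell of $m\notin I$ has no switch in its interior, assign its pad to $m$. Otherwise, use Lemma 4(b) to choose a tuple in $C_m$ at which the coordinates of $H_m$ have nonpositive sum. All these coordinates are at least $-\theta$, so each is at most $(k-1)\theta$. The cell previously contributed at least $-\theta$ to each coordinate. Assigning this tuple to $m$ therefore costs at most $k\theta$.

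Finally, assign $z^{(m)}$ to each $m\in I$. The number of intervals is at most $1+4k(k+1)+2|I|\le40k^5$. □

*Proof of Theorem 4.* Given $(y,w)$, take tuples from Proposition 1(a) and a vector $v$ from Proposition 1(b). Proposition 2 and Lemma 4(a) give a string $\mathbf r$ with
$$g_i(\mathbf r)\le\mathrm{val}(g_i)+W_i(y)-w_i+\big(3+2k^2(k+1)\big)\theta.$$
The last term is at most $7k^3\theta=1/k$. Subtracting the mean from $W$ leaves the differences $W(y)-w$ unchanged. □

Part 1 of the Main Theorem now follows from Theorems 1 and 4 with $k=N+2^{K+3}$. Indeed, $\delta\le2^{-K}$ and $c\ge\frac43\cdot2^{-K}$, while $(1+\xi)/k\le\frac14\cdot2^{-K}$.

## 5 Accurate and Private Mechanisms with Many Parties

In this section, we start from an arbitrary sharing scheme. We build a mechanism that is private under every distribution for which the scheme is private.

### 5.1 Construction

Let $0<\xi\le1$, $0<\delta\le1/2$ and $\alpha=\delta/5$. Let $L$ be the least prime with $L\ge2+4/\xi$. Put
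$$a=\lceil\log(1/\alpha)\rceil,\qquad h=\lceil L\ln(1/\alpha)\rceil,\qquad Q=\lceil1/\alpha\rceil.$$
We use
$$K_0=ah(L+1)+a=O(\xi^{-2}\log^2(1/\delta))$$
parties. A scheme with more parties reduces to this case by merging shares.

There are $ah$ *groups*, each consisting of $L+1$ *ordinary* parties. The other $a$ parties are *guards*. Each guard is responsible for its own set of $h$ groups.

**Step 1 (hashing).** *Compute $\mathsf{Share}(0^\ell;\mathbf r)$, and apply a fixed function $\pi_p$ to the share of each party $p$. An ordinary party obtains a symbol $(c_p,u_p)\in\mathbb F_L\times\mathbb Z_{2Q}$. A guard obtains a symbol in $\mathbb F_L^h\times\mathbb Z_{2Q}$, consisting of a value $x_j$ for each of its groups $j$ and a value $u_p$. Lemma 5 supplies the functions $\pi_p$.*

**Step 2 (choosing a group to omit).** *Within each group, give the parties nonzero vectors $v_p$ representing the $L+1$ directions of $\mathbb F_L^2$. Let $P_j=\sum_{p\in\text{group }j}c_pv_p$. Group $j$ is hit if $P_j$ lies on the parabola $\{(s,s^2+x_j):s\in\mathbb F_L\}$. Let $J$ be the largest index of a hit group, or $0$ if none is hit.*

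*For $j\ge1$, let $U_j$ be the sum of $u_p$ over all parties outside group $j$, including the guards. Let $U_0$ be the sum over all ordinary parties.*

**Step 3 (the threshold).** *Partition $[Q]$ into blocks $B_1,\dots,B_d$ satisfying*
$$|B_i|\le1+\xi(|B_1|+\dots+|B_{i-1}|).\tag{5}$$
*Taking each block as large as possible gives $d=O(\xi^{-1}\log Q)$. Identify $\mathbb Z_{2Q}$ with $\{-,+\}\times[Q]$, so that $U_J$ determines a sign and a block index $i$. Define*
$$\mathrm{rank}=Jd+i,\qquad T=2(ah+1)d,\qquad \tau=\begin{cases}\mathrm{rank}-1&\text{if the sign is }-,\\ T-\mathrm{rank}&\text{if the sign is }+.\end{cases}$$

**Step 4 (rounding).** *Output $M(D,f;\mathbf r)=T\lfloor(f(D)+\tau)/T\rfloor$.*

### 5.2 Concrete Results for Differential Privacy and Utility

**Theorem 5.** *Let $b=\lceil2\alpha^{-2}(n+\ell+\log(2T))\rceil$, and suppose $2^\ell\ge b^{K_0}/\alpha$. Let $\mathcal R$ be an $n$-bit source supporting perfect $K_0$-out-of-$K_0$ sharing of $\ell$-bit secrets. For suitable functions $\pi_p$, the mechanism $M$ is $(\mathcal R,\xi,\delta)$-differentially private for every sensitivity-one query. Its error is always less than $T=O(\xi^{-2}\log^3(1/\delta))$.*

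Regard $\tau\in\{0,\dots,T-1\}$ as a function on the grid of hashed symbols. Privacy will follow from bounds on the $2T$ functions
$$\psi_t^-=\mathbf 1[\tau=t]-\xi\mathbf 1[\tau<t],\qquad\psi_t^+=\mathbf 1[\tau=t]-\xi\mathbf 1[\tau>t].$$
We first bound their averages on lines (Proposition 3). Hashing transfers this bound to the shares of a uniformly random secret (Lemma 5). We then replace the random secret by $0^\ell$ (Proposition 4).

**Proposition 3.** *Every line average of every $\psi_t^\pm$ is at most $\alpha$.*

*Proof.* Let the position $t$ have rank $\kappa=jd+i$, where $i\in[d]$. Points of smaller rank have $\tau<t$ if their sign is $-$, and $\tau>t$ if their sign is $+$. So it suffices to prove, on each line and for each sign $s$, that
$$\Pr[\tau=t]\le\xi\Pr[\mathrm{rank}<\kappa,\ \mathrm{sign}=s]+\alpha.\tag{6}$$
Let $p$ be the party whose symbol varies along the line. Note that $J$ does not depend on $u_p$.

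*Case 1: $U_j$ includes $u_p$.* Then $U_j$ is uniform and independent of $J$. So $\Pr[\tau=t]=\Pr[J=j]\,|B_i|/(2Q)$, and (5) gives (6).

*Case 2: $j\ge1$ and $p$ belongs to group $j$.* The point $P_j$ is uniform on an affine line, which meets the parabola in at most two points. Hence $\Pr[\tau=t]\le\Pr[J=j]\le2/L$.

We may assume $\Pr[J=j]>0$. Then no group of larger index is hit, so $J<j$ with probability at least $1-2/L$. Conditioned on this event, $U_J$ includes $u_p$, and the sign is uniform. Inequality (6) follows because $2/L\le\xi(1-2/L)/2$.

*Case 3: $j=0$ and $p$ is a guard.* The $h$ groups of this guard are hit independently, each with probability $1/L$. So $\Pr[J=0]\le(1-1/L)^h\le\alpha$. □

**Lemma 5.** *Under the hypotheses of Theorem 5, there are functions $\pi=(\pi_p)_p$ such that, for all $\mathbf r$ and $t$,*
$$\mathbb E_m\big[\psi_t^\pm(\pi(\mathsf{Share}(m;\mathbf r)))\big]\le3\alpha,$$
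*where $m$ is uniform.*

*Proof.* Fix $\mathbf r$. By correctness, distinct secrets have distinct tuples of shares. So among any set of more than $b^{K_0}$ secrets, some party receives at least $b$ distinct shares. Repeatedly remove a *bundle* of $b$ secrets on which one party's shares are distinct. At most $b^{K_0}\le\alpha2^\ell$ secrets remain.

Choose the $\pi_p$ as independent uniformly random functions. Consider a bundle on which the shares of $p$ are distinct, and condition on all functions other than $\pi_p$. The $b$ hashed tuples are now independent, and each is uniform on a line. By Proposition 3 and Hoeffding's inequality, the average of a given $\psi_t^\pm$ on the bundle exceeds $2\alpha$ with probability at most $e^{-b\alpha^2/2}$.

There are at most $2^{n+\ell}\cdot2T$ choices of a string, a bundle and a function. By the choice of $b$, some $\pi$ avoids all these events. The remaining secrets contribute at most $\alpha$. □

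**Proposition 4.** *Let $\nu,\nu'$ be distributions on the grid with the same marginal on every $K_0-1$ coordinates. If $\psi$ is a function of $\tau$ with values in $[-1,1]$, then $|\mathbb E_\nu\psi-\mathbb E_{\nu'}\psi|\le2\alpha$.*

*Proof.* Put $\Delta=\nu-\nu'$. Every low-degree function has integral zero against $\Delta$.

For $j\ge1$, the function $\psi\mathbf 1[J=j]$ depends on group $j$ only through $P_j$. Expand this dependence in the characters of $\mathbb F_L^2$. Each character is trivial on one of the $L+1$ directions, so its term ignores the corresponding party. Thus $\psi\mathbf 1[J=j]$ is low-degree and contributes zero.

It remains to consider $J=0$. Fix the symbols $y$ of the ordinary parties. This fixes $U_0$, and hence the value of $\psi$ on the event $J=0$. Within this slice, the event is a box $A_1\times\dots\times A_a$, where $A_i$ consists of the symbols of guard $i$ that hit none of its groups.

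Replacing some of the $A_i$ by their complements partitions the slice into $2^a$ boxes. The sum of $\Delta$ over any one guard's symbol is zero, so these boxes have the same $\Delta$-mass up to sign. Therefore
$$|\Delta(\{y\}\times A_1\times\dots\times A_a)|\le2^{-a}\sum_{y'}|\Delta(y,y')|,$$
where $y'$ ranges over the symbols of the guards. Summing over $y$ bounds the contribution by $2^{-a}\cdot2\le2\alpha$. □

*Proof of Theorem 5.* Fix $R\in\mathcal R$. Let $\nu$ be the law of $\pi(\mathsf{Share}(0^\ell;R))$. Let $\nu'$ be the corresponding law for a uniform secret independent of $R$. By privacy of the scheme, these laws satisfy the hypothesis of Proposition 4. Together with Lemma 5, this gives $\mathbb E_\nu\psi_t^\pm\le5\alpha=\delta$. That is,
$$\Pr[\tau\le t]\le(1+\xi)\Pr[\tau<t]+\delta,\qquad\Pr[\tau\ge t]\le(1+\xi)\Pr[\tau>t]+\delta.\tag{7}$$

Consider true answers $y$ and $y+1$. Let $t\in\{0,\dots,T-1\}$ be such that $o=y+1+t$ is a multiple of $T$. Both answers produce only the outputs $o-T$ and $o$. The answer $y$ produces $o$ exactly when $\tau>t$, and the answer $y+1$ produces $o$ exactly when $\tau\ge t$. So (7) is the required privacy guarantee.

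The error bound follows from $0\le\tau<T$. □

Since $\log b=O(\log\frac{n+\ell}{\xi\delta})$, part 2 of the Main Theorem follows.

## 6 Comparisons to Prior Work

**Extraction.** For secrets shorter than $\log n$ bits, strong separations between privacy and extraction were already known [DS02, BD07]. For one-bit secrets, sharing was separated from encryption in [DPP06]. For long secrets, the closest result is the following.

**Theorem 6 ([Agg26]).** *For every $\ell\ge2$, some source on $\ell+2$ bits supports perfect 2-out-of-2 sharing of $\ell$-bit secrets, while every bit computed from it has statistical distance at least $1/6$ from uniform under some distribution in the source.*

That work also treats 2-out-of-$K$ and $K$-out-of-$K$ sharing. Its two-party scheme uses fewer coins than ours. However, the bound $1/6$ leaves room for a bit taking each value with probability at least $1/3$. Theorems 2(a) and 4 exclude every such constant, with $O(\ell)$ coins for each fixed $k$.

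**Differential privacy.** SV sources allow differential privacy [DLMV12] but no secret sharing [DOPS04, DY15]. The impossibility results of [DY15] for differential privacy concern sources that also rule out secret sharing. Theorems 1 and 4 give the separation in the opposite direction, for every access structure and for secrets of any length.

Theorem 5 uses the consistent sampling principle of [DLMV12], and Lemma 5 adapts the random hashing and union bound of [BD07]. Unlike the mechanisms of [DLMV12, YL], this mechanism assumes nothing about how the coins are generated. It also achieves more than extraction can. For large $k$ and $\ell$, it applies to $\mathcal R_{K_0,\ell,k}$. By Theorem 3, every bit computed from that source has bias $\Omega(\xi/\log(1/\delta))$, although the additive privacy slack is only $\delta$.

**What remains open.** For constant $\xi$, the number of parties needed lies between $\log(1/\delta)$ and $O(\log^2(1/\delta))$, and we do not determine its exact order. Theorem 5 requires $\delta>0$. Its hash functions, and the function $\phi$ for $K\ge3$, are obtained by the probabilistic method, and we make no efficiency claim for them.
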